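# Optimal One-Pass MAP Inference for Nonsymmetric Determinantal Point Processes via the Skew Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass MAP inference of $k$ items from a nonsymmetric determinantal point process (NDPP). We show that its difficulty is governed by the rank $q$ of the skew-symmetric part of the kernel, however large the rank of the kernel itself. For random-order streams, we give a deterministic polynomial-time algorithm that stores $O(k+q)$ items in expectation and approximates the largest determinant within $2^{O(k)}(1+q/k)^{\lfloor k/2\rfloor}$. It needs no spectral assumption, and the factor does not depend on the stream length, the dimension or the condition number. For $k\ge\log q$, the factor is optimal up to $2^{O(k)}$, even among algorithms with $2^{O(k)}$ bits of memory. For integer data in arbitrary order, we obtain the same bounds with polylogarithmic overhead in the memory and in the base of the exponential.

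## 1 Introduction

A determinantal point process (DPP) gives each set $S$ of items a probability proportional to a principal minor $\det(L_S)$ of a kernel $L$. Symmetric kernels make items repel, which makes them a standard model of diversity (Kulesza & Taskar, 2012). Nonsymmetric kernels can also describe items that complement each other (Gartrell et al., 2019). In the model $L=V^\top V+B^\top CB$ of Gartrell et al. (2021), this attraction comes from a skew-symmetric matrix $C$.

Reddy et al. (2021) asked how well the most likely $k$-set can be found in one pass with small memory. Their main theorem treats random-order streams and bounds the ratio $\mathbb E[\log\det L_S]/\log\mathrm{OPT}$. It is stated in terms of the extreme singular values $\sigma_{\min},\sigma_{\max}$ of the principal submatrices of order at most $2k$, and it requires $\sigma_{\min}>1$. It does not bound the determinant ratio independently of the spectrum.

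Write $q=\operatorname{rank}C$. Our contributions are as follows.

**Streaming Inference:** In the same model, and with the same $O(k^2+d^2)$ space bound in expectation ($d$ is the embedding dimension), we obtain
$$\mathbb E[\log\det L_S]\ \ge\ \log\mathrm{OPT}-\lfloor k/2\rfloor\log(1+q/k)-O(k)$$
for every kernel. When $q=O(k)$, this is a single-exponential approximation from $O(k)$ stored items, whatever the rank of $V$.

**Online Inference:** For integer data in arbitrary order, we give an algorithm whose guarantee holds after every arrival and again depends on $q$ in place of the rank of $L$.

**Lower Bound:** For $k\ge\log q$, the term $\lfloor k/2\rfloor\log(1+q/k)$ is necessary, even in random order and with $\sigma_{\min}>1$.

**Table 1:** One-pass guarantees. Here $\Delta$ is polynomial in $n$, $d$ and the largest input entry.

| Result | Order | Memory | $\log\mathrm{OPT}-\mathbb E\log\det L_S$ |
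|---|---|---|---|
| Reddy et al. (2021) | random | $O(k)$ items | a spectrum-dependent fraction of $\log\mathrm{OPT}$ |
| Stream-Guard (Alg. 2) | random | $O(k+q)$ items, expected | $\le\lfloor k/2\rfloor\log(1+q/k)+O(k)$ |
| Online-Guard (Alg. 3) | any | $O((k+q)\log^2\Delta)$ items | $\le\lfloor k/2\rfloor\log(1+q/k)+O(k\log\log\Delta)$ |
| Any algorithm, $k\ge\log q$ | random | $2^{O(k)}$ bits | $\ge\lfloor k/2\rfloor\log(1+q/k)-O(k)$ |

## 2 Related Work

For symmetric kernels, Nikolov (2015) gave an offline $e^{k+o(k)}$-approximation. Indyk et al. (2020) constructed $\tilde O(k)^k$-approximate composable coresets from spectral spanners, and Bhaskara et al. (2020) studied online inference. Streaming volume maximization was studied by Mahabadi et al. (2020), who also proved a random-order lower bound, and by Woodruff & Yasuda (2022).

For NDPPs, Gartrell et al. (2021) analyzed offline greedy under spectral assumptions. Anari & Vuong (2021) obtained an unconditional $k^{O(k)}$-approximation by a local search that examines all pairs of items. Our lower bound shows that no factor depending on $k$ alone is possible in one pass with small memory. The closest work is that of Reddy et al. (2021; 2022). We know of no earlier one-pass guarantee governed by the skew rank.

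Several of our tools come from earlier work:

- Keeping a point when it falls outside the ellipsoid of the stored points is the rule of Woodruff & Yasuda (2022). Esfandiari et al. (2024) gave a ridge version. The integrality argument in Appendix B also follows Woodruff and Yasuda.
- Our compression step uses the sparsification lemma of Boutsidis et al. (2014).
- Blocks of growing length were used for random-order spectral approximation by Gohda & Kakimura (2019).
- Our bound on outliers adapts the block argument for stable sample compression of Bousquet et al. (2020).
- Rounding by conditional expectations of principal minors follows Nikolov (2015).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. The $m$-th largest singular value of $A$ is $\sigma_m(A)$, which is zero if $\operatorname{rank}A<m$. Logarithms are natural unless a base is shown, and all implicit constants are absolute. We count operations on real numbers and treat the SVD as a polynomial-time primitive.

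Item $i$ is a vector $x_i=(v_i,b_i)\in\mathbb R^d\times\mathbb R^d$. The matrices $X_S,V_S,B_S$ have one column for each item of $S$, and $L_S=V_S^\top V_S+B_S^\top CB_S$. Projecting each $b_i$ onto the range of $C$ leaves $L$ unchanged. We assume this has been done, so $\operatorname{rank}B\le q$.

**Definition 1 (Coverage norm).** Fix an integer $m\ge1$, and give each item a feature vector $y=(y^1,y^2)$ with two blocks. For a set $S$ with feature matrix $Y_S$, put $s_e(S)=\sigma_m(Y_S^e)$ for $e=1,2$, and
$$\|y\|_S=\min\big\{\|(c,\xi_1,\xi_2)\|:\ y=Y_Sc+(s_1(S)\xi_1,\ s_2(S)\xi_2)\big\},$$
where $\min\emptyset=\infty$. We say that $S$ *covers* $y$ if $\|y\|_S\le5$.

Members of $S$ have norm at most $1$, and enlarging $S$ never increases the norm. We use two instances of the definition.

- The **guard norm** $\|x\|_R$ has features $(v,b)$ and $m=g:=2k+q$. Its scales are $\alpha'=\sigma_g(V_R)$ and $\sigma_g(B_R)=0$. Thus $\|x\|_R$ is the least norm of a solution of $\Psi_R\gamma=x$, where $\Psi_R=\begin{bmatrix}V_R&\alpha'I\\B_R&0\end{bmatrix}$.
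- The **probe norm** $\|x\|_{H|R}$ is the coverage norm of $H$ for $m=2k$ and the *$R$-probe features* $(v,B_R^\top Cb)$. Its scales are $\alpha=\sigma_{2k}(V_H)$ and $\beta=\sigma_{2k}(B_R^\top CB_H)$.

## 4 Streaming MAP Inference

### 4.1 Streaming MAP Inference Problem

The algorithm knows $k$ and $C$, and sees $n$ items once each in uniformly random order. It must output a set of $k$ items. The benchmark is $\mathrm{OPT}=\max_{|S|=k}\det L_S$, which we assume is positive.

The difficulty is that an item can look worthless until its partner arrives. We therefore keep two sets. A set $R$ of $O(k+q)$ *guards* stands in for past items, so that a late partner can be recognized. A set $H$ of only $O(k)$ *heavy* items records the strongest responses to the guards, together with the main directions of $V$. The analysis pays a factor $O(1+q/k)$ for an item drawn from $R$ and $O(1)$ for an item drawn from $H$. It shows that the larger price is paid at most $\lfloor k/2\rfloor$ times.

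### 4.2 Streaming with Guards

Appendix A.1 constructs two deterministic subroutines for any choice of features. Each returns a subset of its input $P$.

- $\mathrm{Compress}(P)$ has at most $8m$ items, and increases every coverage norm by a factor of at most $a(P):=1+8|P|/m$.
- $\mathrm{Cover}(P)$ has $O(m)$ items and covers every item of $P$.

*Epoch* $j$ of a stream consists of positions $2^{j-1},\dots,2^j-1$. The last epoch, numbered $J$, may be incomplete.

**Algorithm 1: Stream-Cover**

1. Set $Q_0=\emptyset$.
2. For each epoch $j$:
   - Set $F=\mathrm{Compress}(Q_{j-1})$ and $D=\emptyset$.
   - When an item arrives that $Q_{j-1}$ does not cover, call it an *outlier* and add it to $D$. Add a non-outlier to $F$ if the current $F$ does not cover it.
   - At the end of the epoch, set $Q_j=F\cup D$.
3. Return $Q_J$.

**Algorithm 2: Stream-Guard**

1. Set $R_0=H_0=\emptyset$.
2. For each epoch $j$:
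   - Run one epoch of Algorithm 1 with guard features, starting from $R_{j-1}$. This produces $F$, $D$ and $R_j^-=F\cup D$.
   - Meanwhile, feed the non-outliers to a fresh copy of Algorithm 1 with $R_{j-1}$-probe features. Let $H_j'$ be its output.
   - With $R_j^-$-probe features, set $H_j^+=H_{j-1}\cup H_j'\cup\mathrm{Cover}(D)$ and $H_j=\mathrm{Compress}(H_j^+)$.
   - Set $R_j=R_j^-\cup H_j$, and keep only $H_j$ and $R_j$.
3. Return $\mathrm{Round}(H_J,R_J)$.

**Outline of the rounding step:** For each pair of sizes $0\le j\le i$ with $i+j\le k$, $\mathrm{Round}(H,R)$ chooses $i$ items of $H$ and $j$ items of $R$ whose joint determinant is at least the average over all such choices. A choice that repeats an item has determinant zero. Each choice with positive determinant is extended greedily to $k$ items from $H\cup R$, and the best result is returned.

**Theorem 2.** For every kernel with $\mathrm{OPT}>0$, the output $S$ of Algorithm 2 on a random-order stream satisfies
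$$\mathbb E[\log\det L_S]\ge\log\mathrm{OPT}-\lfloor k/2\rfloor\log(1+q/k)-O(k).$$
Moreover, with probability at least $0.99$, we have $\mathrm{OPT}\le2^{O(k)}(1+q/k)^{\lfloor k/2\rfloor}\det L_S$.

**Theorem 3.** At each time step of a random-order stream, Algorithm 2 stores $O(k+q)$ items and uses $O(k^2+d^2)$ words in expectation. With probability at least $1-\eta$, it never stores more than $O(k+q+\log\log(3n)+\log(1/\eta))$ items. Each update and the final rounding take time polynomial in $k$, $d$ and the number of stored items.

Both theorems are proved in Appendix A.

To compare with Reddy et al. (2021), suppose that $\sigma_{\min}>1$. Every $k$-set has log-determinant between $k\log\sigma_{\min}$ and $k\log\sigma_{\max}$. Theorem 2 therefore gives
$$\frac{\mathbb E[\log\det L_S]}{\log\mathrm{OPT}}\ \ge\ \max\left\{\frac{\log\sigma_{\min}}{\log\sigma_{\max}},\ \frac{\log\sigma_{\min}}{\log\sigma_{\min}+\frac12\log(1+q/k)+O(1)}\right\}.$$
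The second term does not involve $\sigma_{\max}$. Their proof reaches the ratio $1-e^{-(1-1/e)\gamma}$ with $\gamma=(2\log\sigma_{\max}/\log\sigma_{\min}-1)^{-1}$. This is at most $\gamma$, and hence at most our first term. The closed form printed in their theorem is a different expression, and Appendix C shows that it cannot hold in general.

## 5 Online MAP Inference for NDPPs

Algorithm 2 does not use $n$, so it can report a solution at any time by closing the current epoch on a copy of its state. For arbitrary arrival orders, we use a simpler algorithm that never discards a stored item.

**Algorithm 3: Online-Guard**

1. Set $R=H=\emptyset$.
2. When $x$ arrives:
   - If $\|x\|_R>5$, add $x$ to $R$.
   - Then, if $\|x\|_{H|R}>5$, add $x$ to both $H$ and $R$.
3. The current solution is $\mathrm{Round}(H,R)$.

**Theorem 4.** Suppose that the input matrices $V,B,C$ have integer entries of magnitude at most $U\ge1$, and put $\Delta=(2ndU)^3$. On every arrival order, Algorithm 3 stores $O((k+q)\log^2\Delta)$ items and has update time $\mathrm{poly}(k,d,\log\Delta)$. Whenever the optimum $\mathrm{OPT}_t$ of the first $t$ items is positive, the current solution $S_t$ satisfies
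$$\log\det L_{S_t}\ge\log\mathrm{OPT}_t-\lfloor k/2\rfloor\log(1+q/k)-O(k\log\log\Delta).$$

The proof is in Appendix B.

## 6 Lower Bound

**Theorem 5.** There is a constant $c$ with the following property. Let $k\ge2$, let $q\ge2$ be even, let $s\ge1$, and let $n\ge csk^2q^2$. Consider any randomized one-pass algorithm that keeps $s$ bits between arrivals. There is an instance with $n$ items, $\operatorname{rank}C=q$, $d=O(q+k\log n)$ and $\sigma_{\min}\ge3$ on which, in random order,
$$\mathbb E[\log\det L_S]\le\log\mathrm{OPT}-\lfloor k/2\rfloor\log\Big(1+\frac q{k+\log n}\Big)+ck.$$

The proof is in Appendix C. If $k\ge\log q$ and $s=2^{O(k)}$, we may take $\log n=O(k)$. Theorems 2 and 5 then agree up to the $O(k)$ term.

## 7 Conclusion

For $k\ge\log q$, the best approximation factor per selected item in one random-order pass with small memory is $\Theta(\sqrt{1+q/k})$. It is attained in polynomial time with $O(k+q)$ stored items in expectation. We have not optimized the constants. Our results leave open the exact factor for $k\ll\log q$ and the smallest overhead needed for arbitrary orders.

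## A Streaming MAP Inference Details

*Proof sketch of Theorems 2 and 3.* Section A.1 shows that Algorithm 1 keeps few items and gives each fixed item a small final norm in expectation. Section A.2 defines when a matrix is *represented* by $(H,R)$, and shows that rounding competes with every represented matrix. Section A.3 keeps the optimal items represented by changing their basis in each epoch. Early epochs contain geometrically few optimal items, so these changes cost $O(k)$ in log-determinant altogether.

The complete proofs follow.

### A.1 Covering a stream

We use the dual-set spectral sparsification lemma of Boutsidis et al. (2014), with the standard basis as the second set. It states the following. Let $E\in\mathbb R^{p\times N}$ have orthonormal rows, and let $p<r\le N$. In deterministic polynomial time, one can find a nonnegative diagonal matrix $W$ with at most $r$ nonzero entries such that
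$$EWE^\top\succeq(1-\sqrt{p/r})^2I,\qquad \|W\|\le(1+\sqrt{N/r})^2.$$

**Lemma 6 (Compress).** Given $P$, one can find in polynomial time a set $S\subseteq P$ with $|S|\le8m$ and $\|y\|_S\le a(P)\|y\|_P$ for all $y$.

*Proof.* Let $N=|P|$. If $N\le8m$, take $S=P$. Otherwise, take the top $m$ right singular vectors of $Y_P^1$ and of $Y_P^2$, and let the rows of $E$ be an orthonormal basis of their joint span. Apply the cited lemma with $p\le2m$ and $r=8m$. The support $S$ of $W$ satisfies $E_SE_S^\top\succeq\kappa^{-2}I$, where $\kappa=\sqrt{2N/m}\ge4$. Projecting $Y_S^e$ onto the top $m$ left singular vectors of $Y_P^e$ then gives $s_e(S)\ge s_e(P)/\kappa$.

Suppose that $\|y\|_P\le1$, with coefficient vector $c$. Choose $\tilde c$ supported on $S$ with $E\tilde c=Ec$ and $\|\tilde c\|\le\kappa$. Since $c-\tilde c\in\ker E$, block $e$ of $y-Y_P\tilde c$ has norm at most $(\kappa+2)s_e(P)$. Hence
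$$\|y\|_S\le\kappa+2\kappa(\kappa+2)\le4\kappa^2=8N/m.\qquad\blacksquare$$

**Lemma 7 (Refill).** Start with $F=\mathrm{Compress}(P)$ and scan any sequence of items covered by $P$. Add an item to $F$ whenever $F$ does not cover it. Then at most $c_1m+|P|/48$ items are added, for an absolute constant $c_1$.

*Proof.* Let $S=\mathrm{Compress}(P)$ and $a=5a(P)$. Let $y_1,y_2,\dots$ be the added items, and put $S_i=S\cup\{y_1,\dots,y_{i-1}\}$. By Lemma 6,
$$y_i=Y_Sp_i+(r_i^1,r_i^2),\qquad\|p_i\|^2+\sum_e\|r_i^e\|^2/s_e(S)^2\le a^2.$$
If $s_e(S)=0$, then $r_i^e=0$, and we read $0/0$ as $0$.

Call block $e$ *saturated* at step $i$ if $s_e(S_i)\ge a\,s_e(S)$. Otherwise its status is the integer $\lfloor\log_2(s_e(S_i)/s_e(S))\rfloor$. The scales are nondecreasing, so the steps split into $O(\log a)$ intervals on which both statuses are constant. Fix one interval $[f,l]$, and let $N=l-f$. Let $W$ have the columns
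$$\big(p_i,\ r_i^1/s_1(S_f),\ r_i^2/s_2(S_f)\big),\qquad f\le i<l.$$
Each column has norm at most $a$.

Suppose that the last nonzero coordinate of $z$ is $z_i=1$. Expanding $\sum_jz_jy_j$ and solving for $y_i$ shows that
$$\|z\|^2+\|Wz\|^2\ge1+\|y_i\|_{S_i}^2>26.$$
Gram–Schmidt therefore gives $\det(I+W^\top W)\ge26^N$.

For an upper bound, let $\mathcal F$ consist of the vectors $z$ that satisfy $\sum z_ip_i=0$ and are orthogonal to the top $m$ right singular vectors of each block of $(y_f,\dots,y_{l-1})$. Its codimension is at most $10m$. On $\mathcal F$, an unsaturated block of $W$ has operator norm at most $s_e(S_l)/s_e(S_f)\le2$. A saturated block has columns of norm at most $1$. So the compression of $W^\top W$ to $\mathcal F$ has trace at most $8N$. Fischer's inequality for $\mathcal F\oplus\mathcal F^\perp$ and AM–GM give
$$26^N\le\det(I+W^\top W)\le9^N\Big(1+\frac{a^2N}{10m}\Big)^{10m}.$$
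Thus $N=O(m\log a)$. The total number of additions is $O(m\log^2(5+40|P|/m))$, which is at most $c_1m+|P|/48$. ∎

To compute $\mathrm{Cover}(P)$, start from $S=P$. While $|S|>2(8+c_1)m$, compress $S$ and refill it by scanning $P$. Each round leaves all of $P$ covered, and it strictly decreases $|S|$ by Lemma 7.

**Lemma 8.** Run Algorithm 1 on a random-order stream. Allow up to $8m$ extra items, determined by the stream so far, to be placed in each $Q_j$ at the end of epoch $j$. Then:

1. $Q_j$ covers every item of epoch $j$, and $\|y\|_{Q_j}\le a(Q_{j-1})\|y\|_{Q_{j-1}}$ for all $y$.
2. $\mathbb E|Q_j|^2=O(m^2)$. Also, $\max_j|Q_j|\le O(m)+2\max_j\zeta_j$, for nonnegative integer random variables with $\Pr[\zeta_j\ge u]\le(8/9)^u$.
3. Each fixed item $y$ satisfies $\mathbb E\log\max(1,\|y\|_{Q_J})=O(1)$.

*Proof.* Part 1 follows from the insertion rule and Lemma 6.

For part 2, fix $j<J$ and condition on the epochs before $j$. Write $D_j$ for the outliers of epoch $j$, and let $N=2^{j-1}$. For a suitable constant $c_2$, the number of additions to $F$ in epoch $j$ plus $|\mathrm{Cover}(D_j)|$ is at most $M=\lceil c_2m+|Q_{j-1}|/48\rceil$. We claim that, for integers $u\ge0$,
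$$\Pr[|D_{j+1}|\ge u]\le4^M(8/9)^u.\tag{1}$$
If $N\le2M$, this holds because $|D_{j+1}|\le4M$ and $4(8/9)^4>1$.

Otherwise, split epoch $j$ into $2M$ blocks of positions, each of length at least $N/(4M)$. For a set $I$ of $M$ blocks, let $F_I,D_I$ result from running the epoch on those blocks alone. Call an item *$I$-bad* in either of two cases:

- $Q_{j-1}$ covers it and $F_I$ does not;
- neither $Q_{j-1}$ nor $D_I$ covers it.

Some $I$ contains all additions to $F$ and all of $\mathrm{Cover}(D_j)$. For this $I$ we have $F_I=F$, so no item of epoch $j$ is $I$-bad. Every item of $D_{j+1}$ is $I$-bad, because $F_I,D_I\subseteq Q_j$.

Now fix $I$. Condition on the contents of its blocks, and on the unordered set of the other items of epochs $j$ and $j+1$. This determines which of those items are $I$-bad. They fill at least $N/4$ positions of epoch $j$ and at most $2N$ positions of epoch $j+1$, in uniform order. If at least $u$ of them are $I$-bad, the probability that all bad items avoid epoch $j$ is at most $(8/9)^u$. A union bound over $I$ proves (1).

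Since $4(8/9)^{12}<1$, the variable $\zeta_{j+1}=(|D_{j+1}|-12M)_+$ has the stated tail. Lemma 7 now gives
$$|Q_{j+1}|\le O(m)+|Q_j|/48+|Q_{j-1}|/4+\zeta_{j+1}.$$
We have $|Q_1|=O(m)$, and the two coefficients sum to less than $1/2$. Both assertions of part 2 follow by induction, using the triangle inequality in $L^2$ for the first.

For part 3, let $\mathcal E_j$ be the event that $y$ arrives by the end of epoch $j$. Its probability is at most $2^{j-J+1}$. By part 1,
$$\log\max(1,\|y\|_{Q_J})\le\log5+\sum_{j<J}\mathbf 1_{\mathcal E_j}\log a(Q_j).$$
By Cauchy–Schwarz and part 2, term $j$ has expectation $O(2^{(j-J)/2})$. These bounds sum to $O(1)$. ∎

### A.2 Rounding

For a matrix $Y$ with columns of the form $(v,b)$, let $v(Y)$ and $b(Y)$ be its two blocks. Define
$$\omega(Y,Y')=b(Y)^\top Cb(Y'),\qquad\langle Y,Y'\rangle=v(Y)^\top v(Y')+\omega(Y,Y'),\qquad\mu(Y)=\det\langle Y,Y\rangle.$$
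Then $\mu(X_S)=\det L_S$, and $\mu(YT)=(\det T)^2\mu(Y)$ for square $T$. The following facts hold for every skew-symmetric $C$.

**(F1)** *The function $\sqrt\mu$ is subadditive in each column.* The matrix $\langle Y,Y\rangle$ has positive semidefinite symmetric part, so $\mu\ge0$. As a function of one column, $\mu$ is therefore a nonnegative quadratic form.

**(F2)** *We have $\mu([Y,(\xi,0)])\le\|\xi\|^2\mu(Y)$.* Put $G=\langle Y,Y\rangle+\varepsilon I$ and $z=v(Y)^\top\xi$. The Schur complement of $G$ is $\|\xi\|^2-z^\top G^{-1}z$. This is at most $\|\xi\|^2$, since $G^{-1}$ also has positive semidefinite symmetric part. Let $\varepsilon\downarrow0$.

**(F3)** *We have $\mu([Y,x])\ge\mu(Y)\operatorname{dist}(v(x),\operatorname{span}v(Y))^2$.* If $\mu(Y)>0$, choose $z=x-Yc$ with $\langle Y,z\rangle=0$. Then $\mu([Y,x])=\mu([Y,z])=\mu(Y)\|v(z)\|^2$.

**Definition 9.** A matrix $Y$ is *represented* by $(H,R)$ if $Y=X_HP+Z$ and $Z=\Psi_R\Gamma$, where
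$$\|P\|\le1,\qquad\|\Gamma\|\le1,\qquad\|v(Z)\|\le\alpha,\qquad\|\omega(Z,Z)\|\le\beta.$$
Here $\alpha,\beta$ are the scales from Section 3. Enlarging $H$ or $R$ preserves representation.

**Lemma 10.** Suppose that $|H|\le wk$ and $|R|\le wg$, with $w\ge1$. Then $S=\mathrm{Round}(H,R)$ is computable in polynomial time, and every $k$-column matrix $Y$ represented by $(H,R)$ satisfies
$$\mu(Y)\le O(w)^k(1+q/k)^{\lfloor k/2\rfloor}\det L_S.$$
In particular, rounding produces a $k$-set whenever some such $Y$ has $\mu(Y)>0$.

*Proof.* Put $\tau=\max(\alpha,\alpha')$, and read $0^0$ as $1$. Let $M_{i,j}$ be the maximum of $\mu([X_HP,X_RQ])$ over matrices $P$ with $i$ columns and $Q$ with $j$ columns, all columns having norm at most $1$.

*Step 1: adding a pair.* We show that
$$M_{i+1,j+1}\ge\beta^2M_{i,j}\qquad\text{for }i+j\le k-2.\tag{2}$$
Assume $\beta>0$, and let $W$ attain $M_{i,j}$. The conditions $\langle W,X_Hp\rangle=0$ and $\langle W,X_Rr\rangle=0$ each define a subspace of codimension at most $k-2$. By interlacing, these subspaces contain unit vectors $p,r$ with $|r^\top B_R^\top CB_Hp|\ge\beta$. Appending $X_Hp$ and $X_Rr$ to $W$ gives a block triangular Gram matrix. The determinant of the new $2\times2$ block is the determinant of its symmetric part plus the square of its skew entry, so it is at least $\beta^2$.

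*Step 2: at most half of the columns come from guards.* We show that
$$\mu(Y)\le2^{O(k)}\max_{j\le i,\ i+j\le k}\tau^{2(k-i-j)}M_{i,j}.\tag{3}$$
Take $P,Z$ from Definition 9. The identity $Z=\Psi_R\Gamma$ gives a matrix $G=X_RQ$ with $\|Q\|\le1$, $b(G)=b(Z)$ and $\|v(G)\|\le\alpha+\alpha'\le2\tau$.

Let $\Omega=\omega(Z,Z)$. Enlarge the $b$-space by two copies of $\mathbb R^k$, replacing $C$ by $C\oplus(-\Omega)\oplus\Omega$. Let $N_-$ and $N_+$ be the standard bases of the two copies, with zero $v$-part. Adding $N_-+N_+$ to $Y$ leaves its Gram matrix unchanged. The matrix $G^\circ=(0,b(G))+N_-$ satisfies $\langle G^\circ,G^\circ\rangle=0$, and
$$Y+N_-+N_+=X_HP+G^\circ+N_++(v(Z),0).$$

Apply (F1) to each column. This bounds $\sqrt{\mu(Y)}$ by a sum of $4^k$ terms. Consider a term that takes the columns indexed by $I,J,K,T$ from the four summands respectively. The columns of $N_+$ are orthogonal to all the others. By (F2), the square of this term is at most
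$$\tau^{2|T|}\det(\Omega_K)\,\mu([X_HP_I,G^\circ_J]).$$
The last Gram matrix has a zero $|J|\times|J|$ block, so its determinant vanishes unless $|J|\le|I|$.

In each surviving term, expand $G^\circ=G+N_--(v(G),0)$ in the same way, into at most $3^k$ terms. A principal minor of $\pm\Omega$ vanishes if its order is odd, and is at most $\beta^{2p}$ if its order is $2p$. So the square of each of the at most $12^k$ final terms is bounded by
$$(2\tau)^{2t}\beta^{2p}M_{i,j}\qquad\text{for some }j\le i\text{ and }i+j+2p+t=k.$$
Applying (2) $p$ times proves (3).

*Step 3: passing to actual items.* Let $E_{i,j}$ be the sum of $\mu([X_I,X_J])$ over all $I\subseteq H$ of size $i$ and $J\subseteq R$ of size $j$. Let $A$ be the Gram matrix of $[X_H,X_R]$. Then $E_{i,j}$ is the coefficient of $y^iz^j$ in $\det(I+\operatorname{diag}(yI,zI)A)$. It is therefore unchanged when $X_H$ and $X_R$ are multiplied on the right by orthogonal matrices.

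If $M_{i,j}>0$, QR factorization and Hadamard's inequality show that it is attained with both $P$ and $Q$ having orthonormal columns. Complete them to orthogonal matrices. Then $M_{i,j}$ is one of the nonnegative summands of $E_{i,j}$, so $M_{i,j}\le E_{i,j}$.

For $j\le i$ and $i+j\le k$, the number of summands is at most
$$\frac{(wk)^i}{i!}\cdot\frac{(wg)^j}{j!}\le e^{2k}w^{i+j}(g/k)^{\lfloor k/2\rfloor}.\tag{4}$$
The method of conditional expectations finds a summand at least as large as the average. The sums it needs are coefficients of $\det(D_0+D_1A)$, starting from $D_0=I$ and $D_1=\operatorname{diag}(yI,zI)$. Setting a diagonal entry of $D_0$ to zero forces an item in, and setting one of $D_1$ to zero forces it out. These coefficients can be computed by interpolation.

Finally, consider any subspace of dimension less than $k$. By the Eckart–Young theorem, the squared distances to it sum to at least $k\alpha^2$ over the columns of $V_H$, and to at least $(g-k)\alpha'^2$ over the columns of $V_R$. By (F3), each greedy step multiplies the determinant by at least $\tau^2/(2w)$. Combining this with (3), (4) and $g/k\le2(1+q/k)$ proves the lemma. ∎

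### A.3 Representing the optimum

**Lemma 11.** Let $Y$ have $\ell$ columns and be represented by $(H,R)$.

1. If $a\ge1$ and $\|x\|_{R'}\le a\|x\|_R$ for all $x$, then $Y/a$ is represented by $(H,R')$.
2. Let $Y'$ have columns $y_1,\dots,y_\ell$. Suppose that each of $\sum_i\|y_i\|_{H|R}^2$, $\sum_i\|y_i\|_R^2$ and $\sum_{h\in H}\|x_h\|_R^2$ is at most $\Lambda$. Then $(Y+Y')T$ is represented by $(H,R)$ for some invertible $T$ with
$$(\det T)^{-2}\le9^\ell(1+2\Lambda/\ell)^{2\ell}.$$

*Proof.* For part 1, the hypothesis gives $\Psi_R=\Psi_{R'}\Theta$ with $\|\Theta\|\le a$. In particular, $B_R=B_{R'}\Theta'$ with $\|\Theta'\|\le a$. So $\beta$ decreases by a factor of at most $a$, while $\alpha$ is unchanged. All four conditions of Definition 9 then hold for $Y/a$.

For part 2, write $Y=X_HP+Z$ as in Definition 9. The probe bound gives a matrix $\Gamma_1$ with row blocks $P',\Xi_1,\Xi_2$ such that
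$$Y'=X_HP'+Z',\qquad v(Z')=\alpha\Xi_1,\qquad B_R^\top Cb(Z')=\beta\Xi_2.$$
The guard bounds give $Y'=\Psi_R\Gamma_2$ and $X_H=\Psi_R\Gamma_3$. Each $\Gamma_i$ has squared Frobenius norm at most $\Lambda$. Set
$$T_1=(I+\Gamma_1^\top\Gamma_1+\Gamma_2^\top\Gamma_2)^{-1/2},\qquad N=\Gamma_3P'T_1,\qquad T_0=T_1(I+N^\top N)^{-1/2}.$$
Then $\|N\|_F^2\le\Lambda$, and AM–GM gives $(\det T_0)^{-2}\le(1+2\Lambda/\ell)^{2\ell}$. Each of $T_0$, $\Gamma_1T_0$, $\Gamma_2T_0$ and $\Gamma_3P'T_0$ has norm at most $1$.

It follows that $\|(P+P')T_0\|\le2$ and $\|v(Z+Z')T_0\|\le2\alpha$. The matrices $ZT_0$ and $Z'T_0$ equal $\Psi_R$ times matrices of norm at most $1$ and $2$ respectively. Since $\|B_R^\top Cb(Z')T_0\|\le\beta$, we get
$$\|\omega(ZT_0,Z'T_0)\|\le\beta,\qquad\|\omega(Z'T_0,Z'T_0)\|\le2\beta.$$
Hence $\|\omega((Z+Z')T_0,(Z+Z')T_0)\|\le5\beta$. Take $T=T_0/3$. ∎

**Proof of Theorem 2.** Since $|H_j|\le16k\le8g$, Lemma 8 applies to the sets $R_j$. It also applies to each inner copy of Algorithm 1. To see this, condition on the epochs before $j$, the set of items in epoch $j$, and the positions of its outliers. The probe features are then fixed, and the non-outliers arrive in uniform order.

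Fix an optimal set $O$. Let $O_j$ be the part of it that arrives by the end of epoch $j$, and let $\ell_j=|O_j|$. If $o\in O$ is a non-outlier of epoch $j$, put $\rho_o=\max(1,\|x_o\|_{H_j'|R_{j-1}})$. For an outlier, put $\rho_o=1$. Let $A_j=2+|R_{j-1}|/g+|H_j'|/k$. Lemma 8 and the random order give
$$\mathbb E\log\rho_o=O(1),\qquad\mathbb EA_j=O(1),\qquad\mathbb E\ell_j\le k2^{j-J+1}.\tag{5}$$

We construct invertible matrices $T_j$ such that $X_{O_j}T_j$ is represented by $(H_j,R_j)$. Call $\log((\det T)^{-2})$ the *cost* of a right multiplication by $T$. Epoch $j$ is handled in four steps.

1. Enlarge the heavy set to $H_{j-1}\cup H_j'$. All its items are covered by $R_{j-1}$, since $H_{j-1}\subseteq R_{j-1}$ and $H_j'$ consists of non-outliers. Append a zero column for each new non-outlier $o\in O$. Apply Lemma 11(2), where $Y'$ has $x_o/\rho_o$ in these columns and zeros elsewhere.
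2. Replace $R_{j-1}$ by $R_j^-$, using Lemma 11(1) with $a=a(R_{j-1})=O(A_j)$. Enlarge the heavy set to $H_j^+$. It has $O(kA_j)$ items, each of guard norm $O(A_j)$.
3. Append the new outliers of $O$ as in step 1. Their guard norms are at most $1$. Their probe norms are at most $5$, because $\mathrm{Cover}(D)\subseteq H_j^+$.
4. Write the current matrix as $X_{H_j^+}P+Z$, and let $a=a(H_j^+)=O(A_j)$. By the proof of Lemma 6, compression decreases $\alpha$ and $\beta$ by a factor of at most $a$. So $Z/a$ is represented by $(H_j,R_j^-)$. The columns of $Y'=X_{H_j^+}P/a$ have probe norm at most $1$ with respect to $H_j$. Their squared guard norms sum to $O(kA_j^3)$, since $\|P\|\le1$. Apply Lemma 11(2) to $Z/a$ and $Y'$, and enlarge $R_j^-$ to $R_j$.

Every use of Lemma 11(2) has at most $\ell_j$ columns and $\Lambda=O(kA_j^3)$. Apart from the scalings by $\rho_o$, epoch $j$ costs nothing if $\ell_j=0$, and otherwise costs at most
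$$O\big(\ell_j\log(A_jk/\ell_j)\big)\le O\big(\sqrt{A_jk\ell_j}\big).$$
Apply Lemma 10 to $X_OT_J$, with $w=16+|R_J|/g$. On every arrival order,
$$\log\frac{\mathrm{OPT}}{\det L_S}\le\lfloor k/2\rfloor\log(1+q/k)+O(k\log w)+2\sum_{o\in O}\log\rho_o+O\Big(\sum_{j\le J}\sqrt{A_jk\ell_j}\Big).$$
We have $\mathbb Ew=O(1)$. By (5) and Cauchy–Schwarz, $\mathbb E\sqrt{A_jk\ell_j}=O(k2^{(j-J)/2})$. So the last three terms are nonnegative and have total expectation $O(k)$. This proves the first claim, and Markov's inequality proves the second. ∎

**Proof of Theorem 3.** At any time, the algorithm stores $O(k)$ heavy items, together with the previous and current sets of two copies of Algorithm 1. Let $N$ be the total number of stored items. Lemma 8(2) gives $\mathbb EN^2=O((k+q)^2)$. All copies together have $O(\log^2(3n))$ epochs, so a union bound over their variables $\zeta_j$ gives the bound on the peak.

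Every subroutine performs polynomially many operations on a constant number of matrices with $O(N+k+d)$ rows and columns. This gives the time bound. Since $q\le d$, it also gives expected space $O(k^2+d^2)$. ∎

## B Online MAP Inference Details

**Proof of Theorem 4.** *Space.* We show that each of the two tests causes $O(m\log^2\Delta)$ insertions, where $m=g$ for the guard test and $m=2k$ for the probe test.

The second scale of the guard norm is zero, so replacing $b$ by $Cb$ does not change that norm. We may therefore assume that all features are integers and that all feature blocks have norm at most $\Delta$. Probe features change over time, but only by gaining coordinates.

Fix one test, and number the items it inserts. Let $Y^e(i)$ be block $e$ of items $1,\dots,i-1$, in the features used to test item $i$. It is a submatrix of $Y^e(i+1)$. Item $i$ is not covered by items $1,\dots,i-1$.

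Call block $e$ *thin* at step $i$ if $\operatorname{rank}Y^e(i)<2m$. Otherwise it has a nonzero integer minor of order $2m$. Then $1\le\sigma_1\cdots\sigma_{2m}\le\Delta^m\sigma_m^m$, so $\sigma_m\in[1/\Delta,\Delta]$. In this case its status is $\lfloor\log_2\sigma_m\rfloor$. The steps split into $O(\log\Delta)$ intervals on which both statuses are constant.

Fix an interval $[f,l]$. Consider its first $N=l-f$ items, in the features of step $l$. Stack the thin blocks into an integer matrix $D$, which has rank less than $4m$. Divide each remaining block by $\sigma_m(Y^e(f))$, and stack these into $G$. At most $2m$ eigenvalues of $G^\top G$ exceed $8$, and none exceeds $2\Delta^4$. As in Lemma 7, every $z\in\ker D$ whose last nonzero coordinate is $1$ satisfies $\|z\|^2+\|Gz\|^2>26$.

Choose a column basis $\mathcal B$ of $D$ greedily from the left. For each $i\notin\mathcal B$, take the kernel vector that equals $e_i$ minus a vector supported on earlier indices of $\mathcal B$. Let $K$ have these vectors as columns. If $D_0$ is a row basis of $D$, then Sylvester's identity and integrality give
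$$\det(K^\top K)=\frac{\det(D_0D_0^\top)}{\det((D_0)_{\mathcal B})^2}\le(2\Delta)^{8m}.$$
Gram–Schmidt and interlacing now yield
$$26^{N-4m}\le\det\big(K^\top(I+G^\top G)K\big)\le(2\Delta)^{8m}\,9^N(1+2\Delta^4)^{2m}.$$
Hence $N=O(m\log\Delta)$. Summing over the intervals proves the space bound, and the time bound follows.

*Quality.* Fix a time $t$, the current sets $H,R$, and an optimal set $O$ listed in arrival order. Let $H_o\subseteq R_o$ be the stored sets just after $o\in O$ is processed. Both $\|x_o\|_{R_o}$ and $\|x_o\|_{H_o|R_o}$ are at most $5$. So $x_o=X_{H_o}p_o+z_o$, where
$$\|p_o\|\le5,\qquad\|z_o\|_{R_o}\le10,\qquad\|v(z_o)\|\le5\alpha,\qquad\|u_o\|\le5\beta,$$
and $u_o=B_{R_o}^\top Cb(z_o)$. Also, $b(z_o)=B_{R_o}c_o$ with $\|c_o\|\le10$. Pad $p_o,c_o,u_o$ with zeros, and write $X_O=X_HP+Z$ and $Z=\Psi_R\Gamma$. Then $\|P\|_F^2+\|\Gamma\|_F^2=O(k)$.

Let $\Omega=\omega(Z,Z)$. If $o$ precedes $o'$, then $R_o\subseteq R_{o'}$, so $\Omega_{oo'}=c_o^\top u_{o'}$. A rectangle $I\times J$ above the diagonal thus has nuclear norm at most $50\beta\sqrt{|I||J|}$. Recursive halving partitions the strict upper triangle into rectangles on $\lceil\log_2k\rceil$ levels, with $\sum(|I|+|J|)\le k$ on each level. Therefore $\|\Omega\|_*=O(\beta k\log(2k))$.

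Put $|\Omega|=(\Omega^\top\Omega)^{1/2}$ and
$$T=\big(I+P^\top P+\Gamma^\top\Gamma+v(Z)^\top v(Z)/\alpha^2+|\Omega|/\beta\big)^{-1/2}.$$
A term with zero denominator has zero numerator and is omitted. Since $\Omega$ is normal, $\Omega=|\Omega|^{1/2}W|\Omega|^{1/2}$ for some $W$ with $\|W\|\le1$. Hence $\|T\Omega T\|\le\beta$, and $X_OT$ is represented by $(H,R)$. By AM–GM, $(\det T)^{-2}\le O(\log(2k))^k$. Lemma 10 with $w=O(\log^2\Delta)$ completes the proof, because $2k\le\Delta$. ∎

## C Lower Bound Details

We use two standard facts about independent uniform signs.

- If $G$ is an $N\times\ell$ sign matrix and $N\ge c_3(\ell+u^2)$, then $\|G^\top G/N-I\|\le1/4$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.6.1).
- A convex $1$-Lipschitz function $f$ of the signs satisfies $\Pr[f>\mathbb Ef+u]\le e^{-u^2/8}$ (Boucheron et al., 2013, Theorem 6.10, rescaled).

**Proof of Theorem 5.** Put $p=\lfloor k/2\rfloor$, $h=q/2$ and $\delta=\sqrt{(k+\log n)/q}$. Let $d=\max(q,\lceil c_4k\log n\rceil)$, with $c_4$ large.

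*Construction.* Draw each $v_i$ uniformly from $\{\pm2/\sqrt d\}^d$. Independently, draw $b_i=(y_i,z_i)$ uniformly from $\{\pm1\}^h\times\{\pm1\}^h$, padded with zeros. Define $C$ by
$$b_i^\top Cb_j=\frac{y_i^\top z_j-z_i^\top y_j}{q\delta}.$$
Choose $p$ disjoint ordered pairs of positions uniformly at random. For each such *planted pair* $(i,j)$, overwrite $b_j$ by $(-z_i,y_i)$. The resulting distribution is invariant under permutations of the stream.

By the first fact and a union bound, the following holds with probability at least $0.9$.

**(a)** For all $|S|\le2k$, the eigenvalues of $V_S^\top V_S$ lie in $[3,5]$. In particular, $\sigma_{\min}\ge3$.

If $\delta$ exceeds a small absolute constant, the claimed inequality holds on every instance once $c$ is large. So assume that $\delta$ is small. Each of the next two properties then holds with probability at least $0.9$.

**(b)** $\mathrm{OPT}\ge(4\delta)^{-2p}$.

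Let $Y,Z$ collect the vectors $y_i,z_i$ of the first members of the planted pairs. On the planted items, the skew part of $L$ is
$$\frac1\delta\begin{bmatrix}F&G\\-G&F\end{bmatrix},\qquad F=\frac{Y^\top Z-Z^\top Y}q,\quad G=\frac{Y^\top Y+Z^\top Z}q.$$
The first fact, applied to $[Y,Z]$, gives $\|F\|\le1/4$ and $\|G-I\|\le1/4$. Together with (a), this shows that all singular values of the planted submatrix of $L$ are at least $1/(2\delta)-5\ge1/(4\delta)$. If $k$ is odd, add any further item and use (F3) and (a). Increasing the constants makes the combined failure probability at most $0.1$.

**(c)** Every $k$-set $S$ that contains no planted pair has $\det L_S\le e^{O(k)}$.

Fix the planted positions and such a set $S$. Its $h\times k$ sign matrices $Y_S,Z_S$ have independent entries. Given $Y_S$, the function $\|Y_S^\top Z_S\|_*$ is convex and $\sqrt{hk}$-Lipschitz in $Z_S$. Its mean is at most $\sqrt k\,(\mathbb E\|Y_S^\top Z_S\|_F^2)^{1/2}=k\sqrt{kh}$. Apply the second fact with $u=O(\sqrt{k\log n})$, and take a union bound over all $S$. This gives
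$$\|Y_S^\top Z_S\|_*=O\big(k\sqrt{h(k+\log n)}\big)=O(kq\delta).$$
Thus $\|L_S\|_*=O(k)$, and AM–GM proves (c).

*The algorithm rarely finds a planted pair.* Fix its random bits and all the $v_i$. Single out one pair, and condition on the positions and contents of the others. There remain $n'\ge n/2$ free positions. In the *null* stream, their $b$-vectors are independent and uniform.

Let $M_j$ be the memory just before position $j$ in the null stream. By independence, the mutual informations satisfy $\sum_{i<j}I(M_j;b_i)\le s$, where $i$ ranges over the free positions.

Planting the pair at positions $i<j$, in either orientation, makes $b_j$ a fixed bijective image of $b_i$. It does not change the law of the stream before $j$, and later items remain independent of the past. By Pinsker's inequality, the planted and null output distributions are within total variation distance $\sqrt{I(M_j;b_i)/2}$. The average of this distance over $i<j$ is $O(\sqrt{s/n})$.

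The null output is independent of $(i,j)$, so it contains both positions with probability $O(k^2/n^2)$. Summing over the planted pairs, the output contains one of them with probability
$$O\big(k\sqrt{s/n}+k^3/n^2\big)\le\frac1{2q}.$$

Properties (a)–(c) hold together with probability at least $1/2$, and they do not depend on the order of the items. So there is a fixed instance with these properties on which, in uniform order, the output contains a planted pair with probability at most $1/q$. The loss $\log\mathrm{OPT}-\log\det L_S$ is never negative. Its expectation on this instance is therefore at least
$$(1-1/q)\,p\log\delta^{-2}-O(k)\ \ge\ p\log(1+\delta^{-2})-O(k),$$
where we used $1\le\delta^{-2}\le q$. ∎

**Remark.** The ratio printed in the main theorem of Reddy et al. (2021) is
$$1-\sigma_{\min}^{-(1-1/e)(2\log\sigma_{\max}-\log\sigma_{\min})}.$$
Fix $k\ge2$, put $n=kq^4$, and let $q\to\infty$. On the instances above, their algorithm needs only $O(q)$ bits between arrivals, so the proof applies to it. It gives $\mathbb E\log\det L_S\le O(k)+q^{-1}\log\mathrm{OPT}$, while $\log\mathrm{OPT}\to\infty$. The true ratio thus tends to $0$. Since $\sigma_{\min}\ge3$ and $\sigma_{\max}\to\infty$, the printed ratio tends to $1$. The discrepancy comes from the final substitution for $\gamma$ in their proof, which is why Section 4.2 compares with the bound obtained just before that step.
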